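\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\fr}{\overline{\mathrm{fr}}}

\title{\textbf{Kernel Flows Without Equilibrium:\\ Label Rank Compression Under Constant-Step SGD}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Huang showed that, with a $C$-dimensional linear readout and weight decay, the feature kernel has rank at most $C$ at a steady state, and that for squared loss its spectrum follows a water-filling law. Mini-batch SGD with a constant step size typically has no steady state. We prove that rank compression holds for it nonetheless, with no noise floor.

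For every sufficiently small constant step $\eta$, the $(C+1)$-st kernel eigenvalue tends to zero at least as fast as $e^{-(2\mu-\varepsilon)\eta t}$, where $\mu$ is the feature decay. The constant $2\mu$ is optimal. The result holds for cross-entropy and squared loss, at every width, from every initialization in a given ball, and for every ratio of the readout and feature learning rates. It holds for every ordering of shuffled mini-batches. It also holds almost surely for independent mini-batches with nonsingular sampling covariance, provided the label kernel is irreducible.

For squared loss, the modes below the water-filling threshold vanish at explicit exponential rates as well. For shuffled mini-batches we extend the rank bound to general analytic convex losses and to smooth networks that end in two linear layers.
\end{abstract}

\section{Introduction}

Networks trained with weight decay tend to learn representations whose dimension is set by the number of outputs. Li and Huang \cite{LH} explain this through the feature kernel $K=\Phi^\top\Phi$ in the free-feature model. Their main theorem says that a steady state of the coupled feature--readout flow satisfies $\rank K\le C$, whatever the two learning rates. For squared loss they also derive a water-filling formula for its eigenvalues.

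A steady-state theorem does not cover constant-step SGD, whose iterates keep fluctuating. The paper \cite{LH} bounds the rank of the noise in a single step and argues informally that low rank therefore survives. However, low-rank increments can accumulate in different directions. One might expect the trailing eigenvalues to settle at a small positive level that depends on the step size. We show that they tend to zero, in two sampling regimes.

\textbf{1. Shuffled mini-batches.} When each epoch uses each sample equally often, SGD eventually stays near the critical set. A spectral gap present at every critical point, saddles included, then forces compression.

\textbf{2. Independent mini-batches.} Here unlikely runs of batches occur infinitely often and can push SGD back to low-rank saddles, where trailing directions may grow. The gradient noise vanishes in the unstable directions at these saddles. We show that the process nevertheless leaves the harmful configurations exponentially more easily than it enters them.

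\textbf{Contributions.}
\begin{itemize}
\item \textbf{Rank compression without convergence.} Theorem~\ref{thm:main} gives exponential compression along the SGD trajectory, with the optimal exponent.
\item \textbf{Spectral truncation under noise.} Theorem~\ref{thm:trunc} shows that sub-threshold modes vanish exponentially. It also shows that SGD approaches the water-filling kernel under a rank condition on the initialization.
\item \textbf{Other losses and trainable backbones.} Theorem~\ref{thm:ext} gives two extensions for shuffled mini-batches.
\end{itemize}

\paragraph{Earlier work.}
The free-feature model is the unconstrained features model of \cite{Mixon}. Its critical points were analyzed in \cite{Zhu,Zhou}. When both layers decay at the same rate, gradient flow balances them exponentially fast \cite{Kobayashi}, which implies rank compression for the flow. Each discrete step adds an $O(\eta^2)$ error to the balance identity, so that argument leaves an $O(\eta)$ floor. Approximate balancedness also underlies the neural collapse theorem of \cite{Jacot}. Full-batch gradient descent from orthogonal initializations is treated in \cite{Yaras}, and SGD for linear networks with non-constant steps in \cite{Nguegnang}.

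The closest results for constant-step SGD are approximate or local. Galanti et al.\ \cite{Galanti} give an approximate rank bound that grows with the batch size and with $1/\eta$. Wang and Jacot \cite{WJ} construct absorbing sets of approximately low rank for deeper linear networks. Chen et al.\ \cite{Chen} and Ziyin et al.\ \cite{Ziyin} give local criteria for attraction to invariant sets and saddles. Varre et al.\ \cite{Varre} prove loss of rank in a label-noise diffusion by following a determinant. We know of no earlier global theorem giving exact compression to rank $C$ for the discrete algorithm.

Several of our tools are classical. Comparing the exponential costs of entering and leaving a set is the method of Freidlin and Wentzell \cite{FW}, used for constant-step algorithms by Bena\"im and Hirsch \cite{BH}. Studying Lyapunov exponents through a control system on projective space goes back to \cite{AKO}. The step specific to this problem is the use of controls that move the trailing directions while leaving the active weights unchanged.

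\paragraph{Assumptions and scope.}
Our step-size thresholds come from compactness and are not explicit. The independent-sampling result does not cover batches of exactly fixed size, or squared loss with unsmoothed one-hot labels. The shuffled result covers both. We do not treat momentum.

\section{Model and Stochastic Dynamics}

\subsection{Intuition: A Product of Matrices}

Within one SGD step, every neuron is multiplied by the same matrix. The singular values of the weights are therefore governed by a matrix product. The mean generator of this product has at most $C$ eigenvalues above $-\mu$, whatever the residuals are. If the $C$ leading directions stay aligned with the corresponding eigenvectors, the other directions must shrink at rate $\mu$. Noise acts multiplicatively, so it perturbs this rate but creates no floor. Most of the proof concerns alignment.

\subsection{Mathematical Formulation}

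Let $\Phi=[\phi_1,\dots,\phi_N]\in\R^{d\times N}$ and $W\in\R^{C\times d}$, with $N>C$. The objective is
\[
J=\sum_{i=1}^N\ell_i(W\phi_i)+\frac\lambda2\|W\|_F^2+\frac\mu2\|\Phi\|_F^2,\qquad \lambda,\mu>0,
\]
where each $\ell_i:\R^C\to[0,\infty)$ is convex and real-analytic. The residual matrix $R\in\R^{N\times C}$ has rows $r_i=-\nabla\ell_i(W\phi_i)$. We write $R^\circ$ for its value at the origin and $\hat Y=\Phi^\top W^\top$ for the predictions.

A mini-batch is a vector of sample weights $\xi_t\in[0,B]^N$, where $B\ge2$ is fixed. With feature learning rate $\eta$ and readout learning rate $\kappa\eta$, for any fixed $\kappa>0$, SGD is
\begin{align*}
\Phi_{t+1}&=\Phi_t+\eta\big(W_t^\top R_t^\top\diag(\xi_t)-\mu\Phi_t\big),\\
W_{t+1}&=W_t+\kappa\eta\big(R_t^\top\diag(\xi_t)\Phi_t^\top-\lambda W_t\big).
\end{align*}
Let $k_1(t)\ge k_2(t)\ge\cdots$ be the eigenvalues of $K_t=\Phi_t^\top\Phi_t$. We consider two sampling schemes.
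\begin{description}
\item[Shuffled.] Time is divided into epochs of $P$ steps, and $\xi_t$ averages to $\one$ over each epoch. The order is otherwise arbitrary, even adversarial.
\item[Independent.] The $\xi_t$ are i.i.d.\ with mean $\one$ and nonsingular covariance. For example, each sample enters the batch independently with probability $q\in(0,1)$ and receives weight $1/q$.
\end{description}
We use two conditions on the task.
\begin{description}
\item[(H1)] $\rank R=C$ at every critical point of $J$, of any width.
\item[(H2)] The label kernel $R^\circ R^{\circ\top}$ is irreducible: the graph on the samples defined by its nonzero entries is connected.
\end{description}
Cross-entropy with $C+1$ nonempty classes reduces to a $C$-output problem that satisfies both. Squared loss, $\ell_i(\hat y)=\frac12\|\hat y-y_i\|^2$, satisfies (H1) when the label matrix $Y$ has rank $C$. It satisfies (H2) when $YY^\top$ is irreducible, as it is for generic targets and for smoothed one-hot labels. Appendix~\ref{app:losses} verifies these claims.

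\subsection{The Generator}

Put $n=N+C$ and $Z=[\Phi,\ \kappa^{-1/2}W^\top]\in\R^{d\times n}$. Then
\begin{equation}\label{eq:sgd}
Z_{t+1}=Z_t\big(I+\eta H(Z_t,\xi_t)\big),\qquad
H(Z,u)=\begin{pmatrix}-\mu I_N&\sqrt\kappa\,\diag(u)R\\ \sqrt\kappa\,R^\top\diag(u)&-\kappa\lambda I_C\end{pmatrix}.
\end{equation}
Write $H(Z)=H(Z,\one)$, so that $\nabla J(Z)=-ZH(Z)$. Both $H$ and $K$ depend on $Z$ only through $Z^\top Z$. Replacing $Z_0$ by $(Z_0^\top Z_0)^{1/2}$, we may assume $d=n$ in the free-feature model. This makes all constants independent of the width.

Vectors in $\R^n$ are rows. We write $s_i(\cdot)$ for singular values and $h_1\ge\dots\ge h_n$ for the eigenvalues of $H(Z)$, with $h_0=+\infty$. Set $\tau=\lambda\mu$, $\Lambda_j=h_1+\dots+h_j$, and
\[
\psi(\sigma)=\tfrac12\Big(\sqrt{(\mu-\kappa\lambda)^2+4\kappa\sigma}-\mu-\kappa\lambda\Big).
\]
The function $\psi$ is strictly increasing, with $\psi(0)\ge-\mu$ and $\psi(\tau)=0$. Let $Q=\diag(\mu I_N,-\kappa\lambda I_C)$, and let $V^\perp$ denote the orthogonal complement of a subspace $V$ \emph{with respect to $Q$}.

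\begin{lemma}[Spectrum of the Generator]\label{lem:spec}
\begin{enumerate}[label=(\alph*)]
\item $h_i=\psi(s_i(R)^2)$ for $1\le i\le C$, and $h_{C+1}=-\mu$.
\item Let $Z$ be critical, with row space $V$. Suppose $j\le C$, $h_j>h_{j+1}$ and $h_{j+1}<0$. Then the span $E$ of the top $j$ eigenvectors satisfies $V\subset E\subset V^\perp$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p_i,q_i$ be the left and right singular vectors of $R$. The planes spanned by $(p_i,0)$ and $(0,q_i)$ are $H$-invariant and mutually $Q$-orthogonal. On the $i$-th plane the larger eigenvalue is $\psi(s_i(R)^2)$ and the smaller is at most $-\mu$. On the remaining $N-C$ dimensions $H=-\mu I$. This proves (a).

The kernel of $H$ is spanned by the vectors $(\sqrt{\kappa\lambda}\,p_i,\sqrt\mu\,q_i)$ with $s_i(R)^2=\tau$, and these are $Q$-null. The space $E$ is spanned by the top eigenvectors of the first $j$ planes, which include these vectors. Since $ZH=0$, we get $V\subset\ker H\subset E\subset(\ker H)^\perp\subset V^\perp$.
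\end{proof}

\section{Rank Compression Beyond Steady States}

\begin{theorem}[Label Rank Compression Under SGD]\label{thm:main}
Assume (H1). Let the sampling be shuffled, or let it be independent and assume (H2). For all $\varepsilon,\rho>0$ there is $\eta_0>0$, independent of the width, such that for every $\eta\in(0,\eta_0]$ and every initialization with $\|Z_0\|_F\le\rho$,
\begin{equation}\label{eq:main}
\limsup_{t\to\infty}\frac1{\eta t}\log k_{C+1}(t)\le-2\mu+\varepsilon .
\end{equation}
This holds for every ordering in the shuffled case, and almost surely in the independent case.
\end{theorem}

For squared loss let $\sigma_1\ge\dots\ge\sigma_C>0$ be the nonzero eigenvalues of $YY^\top$, and let $r_*=\#\{i:\sigma_i\ge\tau\}$. The water-filling kernel of \cite{LH} is $K_*=\lambda\big(\sqrt{YY^\top/\tau}-I\big)_+$.

\begin{theorem}[Spectral Truncation Under SGD]\label{thm:trunc}
For squared loss, with the assumptions and quantifiers of Theorem~\ref{thm:main}, the following also hold.
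\begin{enumerate}[label=(\alph*)]
\item If $\sigma_i<\tau$, then $\limsup_t\frac1{\eta t}\log k_i(t)\le2\psi(\sigma_i)+\varepsilon$, where $\psi(\sigma_i)<0$.
\item For independent sampling and $\rank Z_0\ge r_*$, $\ \limsup_T\frac1T\sum_{t<T}\|K_t-K_*\|\le\varepsilon$.
\item For shuffled sampling and $\rank Z_0=n$, $\ \limsup_t\|K_t-K_*\|\le\varepsilon$.
\end{enumerate}
\end{theorem}

The rank of $Z_t$ never increases. Hence the condition in (b) is necessary for small $\varepsilon$ when no $\sigma_i$ equals $\tau$.

\begin{remark}[The iterates do not converge]
Under independent sampling, $Z_t$ almost surely has no nonzero limit. A limit $Z$ would satisfy $ZH(Z,u)=0$ on the support of $\xi_t$, hence on its affine hull $\R^N$. Taking $u=0$ gives $Z=0$. So Theorem~\ref{thm:main} cannot be obtained by applying a steady-state theorem to the limit.
\end{remark}

\begin{remark}[The exponent is optimal]
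Take squared loss with $\sigma_C>\tau$ and full batches. Start at a critical point with kernel $K_*$, and append a neuron $(\phi,0)$ with $\phi\ne0$ and $\phi Y=0$. Then $\phi R=0$, so this neuron is multiplied by $1-\eta\mu$ at each step and nothing else moves. Thus $k_{C+1}(t)=(1-\eta\mu)^{2t}\|\phi\|^2$ for large $t$.
\end{remark}

\section{Convergence Analysis}\label{sec:conv}

\subsection{Boundedness and Averaging}

Convexity and nonnegativity give $\langle r_i,W\phi_i\rangle\le\ell_i(0)$. Hence, for $u\in[0,B]^N$,
\[
\langle Z,ZH(Z,u)\rangle\le-\nu\|Z\|_F^2+2B\textstyle\sum_i\ell_i(0),\qquad \nu=\min(\mu,\kappa\lambda).
\]
Choose $\rho_1\ge\rho$ with $\nu\rho_1^2\ge2B\sum_i\ell_i(0)+1$, and let $\cB=\{\|Z\|_F\le\rho_1\}$. This ball contains the critical set $\cC$ and is forward invariant under $\dot Z=ZH(Z,u)$. It is also invariant under \eqref{eq:sgd} for small $\eta$, because $Z_t\in\cB$ gives $\|Z_{t+1}\|_F^2\le\rho_1^2-2\eta+O(\eta^2)$.

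A \emph{control} is a piecewise constant map $u:[0,1]\to[0,B]^N$. For $Z\in\cB$ let $g_u(s;Z)$ solve
\begin{equation}\label{eq:control}
\dot g=g\,H(Zg,u(s)),\qquad g(0)=I .
\end{equation}
Put $g_u(Z)=g_u(1;Z)$ and $\bar g(Z)=g_{\one}(Z)$. Then $Z\mapsto Z\bar g(Z)$ is the time-one map of gradient flow, and $\bar g(Z)=e^{H(Z)}$ on $\cC$.

Divide the iterations into \emph{windows} of $L=\lfloor1/\eta\rfloor$ steps and put $Z^m=Z_{mL}$. Let $G_{m,l}$ be the product of the first $l$ factors $I+\eta H(Z_t,\xi_t)$ in window $m$, and let $G_m=G_{m,L}$. For small $\eta$, all these products and their inverses are bounded by a constant. We say that window $m$ \emph{$\delta$-follows} $u$ if
\[
\Big\|\eta\sum_{t<l}\xi_{mL+t}-\int_0^{l\eta}u\Big\|_\infty\le\delta\qquad\text{for all }l\le L .
\]
It is \emph{$\delta$-regular} if $\|G_m-\bar g(Z^m)\|\le\delta$ and $\|G_{m,l}-g_{\one}(l\eta;Z^m)\|\le\delta$ for all $l\le L$. We write $\fr$ for the upper asymptotic frequency of a set of windows.

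\begin{lemma}[Averaging]\label{lem:avg}
\begin{enumerate}[label=(\alph*)]
\item If window $m$ $\delta$-follows $u$, then $\|G_{m,l}-g_u(l\eta;Z^m)\|=O(\delta+\eta)$ for all $l\le L$, uniformly in $u$ and $Z^m$.
\item Fix $\delta>0$. For small $\eta$, every window is $\delta$-regular under shuffled sampling. Under independent sampling, almost surely $\fr(\text{not $\delta$-regular})\le e^{-c/\eta}$, for some $c=c(\delta)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write the right side of \eqref{eq:control} as $F(g,u)=F_0(g)+\sum_iu_iF_i(g)$. Abbreviate $g(s)=g_u(s;Z^m)$ and index time from the start of the window. Up to $O(\eta)$, the difference $G_{m,l}-g(l\eta)$ equals
\[
\eta\sum_{t<l}\big[F(G_{m,t},\xi_t)-F(g(t\eta),\xi_t)\big]
+\sum_i\sum_{t<l}F_i(g(t\eta))\Big(\eta\xi_{t,i}-\int_{t\eta}^{(t+1)\eta}u_i\Big).
\]
The second sum is $O(\delta)$ by summation by parts, since $s\mapsto F_i(g(s))$ is Lipschitz. Gronwall's inequality gives (a).

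A shuffled window $2PB\eta$-follows $\one$. By Hoeffding's inequality, an independent window fails to $\delta'$-follow $\one$ with probability at most $2NLe^{-2\delta'^2/(B^2\eta)}$. These events are i.i.d., so (b) follows from (a) and the law of large numbers.
\end{proof}

\subsection{Trapping Near the Critical Set}

A \emph{$\delta$-chain} is a finite or infinite sequence in $\cB$ with $Z^{m+1}=Z^mG_m$ and $\|G_m-\bar g(Z^m)\|\le\delta$. Neighborhoods are taken closed and relative to $\cB$.

\begin{lemma}[Trapping]\label{lem:trap}
\begin{enumerate}[label=(\alph*)]
\item If $v$ is a regular value of $J$ and $\delta$ is small, no $\delta$-chain leaves $\{J\le v\}$.
\item For each neighborhood $U$ of $\cC$ there are $\delta>0$ and $M$ such that every $\delta$-chain has at most $M$ terms outside $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
The time-one map sends the compact set $\cB\cap\{J\le v\}$ into $\{J<v\}$, which gives (a). Outside the interior of $U$ it decreases $J$ by at least some $3b>0$. By Sard's theorem, we can choose finitely many regular values that meet every interval of length $b$ in $[\min_\cB J-b,\max_\cB J]$. For small $\delta$, a step from outside $U$ decreases $J$ by at least $2b$, so it crosses one of these values. By (a), each value is crossed at most once.
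\end{proof}

\subsection{Growth of Volumes}

Let $\wedge^jA$ be the $j$-th compound of a matrix $A$. It is multiplicative, and $\|\wedge^jA\|=s_1(A)\cdots s_j(A)$. By convention $\wedge^0A=1$.

Let $\cS\subset\cC$ be compact, with $h_j>h_{j+1}$ on $\cS$. For $Z$ near $\cS$, let $\alpha(Z)$ be the wedge of an orthonormal basis of the span of the top $j$ eigenvectors. It is defined up to sign. For a nonzero matrix $\omega$ with $\binom nj$ columns, define the \emph{alignment}
\[
p(Z,\omega)=\|\omega\,\alpha(Z)^\top\|^2/\|\omega\|_F^2\in[0,1].
\]
For a step $G$, put
\[
\omega'=\omega\,(\wedge^jG),\qquad p'=p(ZG,\omega'),\qquad q=e^{-2\Lambda_j(Z)}\|\omega'\|_F^2/\|\omega\|_F^2 .
\]

\begin{lemma}[Cone Estimates]\label{lem:cone}
There is $\beta<1$ with the following property. For every small $a>0$ there are a neighborhood $U$ of $\cS$ and $\delta,b>0$ such that, whenever $Z\in U$ and $\|G-\bar g(Z)\|\le\delta$:
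\begin{enumerate}[label=(\roman*)]
\item if $p\ge a$, then $p'\ge\min(p,1-a)+b$;
\item if $p\ge1-a$, then $q\ge e^{-2a}$;
\item if $p\le a$, then $q\le\beta$ and $p'\le1/2$;
\item $\|\wedge^{j+1}G\|\le e^{\Lambda_{j+1}(Z)+a}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j=0$ we have $p=p'=q=1$, and only (iv) needs the argument below. For $j\ge1$ let $\gamma=\min_\cS(h_j-h_{j+1})$ and $\beta=(1+e^{-2\gamma})/2$.

First take $Z\in\cS$ and $G=e^{H(Z)}$, so that $ZG=Z$. The matrix $\wedge^jG$ is positive definite. It has eigenvalue $e^{\Lambda_j}$ on $\alpha(Z)$, and its other eigenvalues are at most $e^{\Lambda_j-\gamma}$. Hence
\[
p'=p/q,\qquad p\le q\le p+e^{-2\gamma}(1-p),
\]
and $q$ is bounded below by a positive constant. The function $p/(p+e^{-2\gamma}(1-p))$ is increasing and exceeds $p$ on $(0,1)$. Also $\|\wedge^{j+1}G\|=e^{\Lambda_{j+1}}$. So for small $a$, and then small $b$, all four conclusions hold strictly.

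All quantities are continuous in $Z$, $G$ and $\omega^\top\omega/\|\omega\|_F^2$, and the last variable ranges over a compact set. The conclusions therefore persist for nearby $(Z,G)$.
\end{proof}

\begin{proposition}[Local Compression]\label{prop:local}
For each $\varepsilon>0$ there are a neighborhood $U$ of $\cS$ and $\delta>0$ such that, along every $\delta$-chain in $U$, the product $\Pi_m=G_0\cdots G_{m-1}$ satisfies
\[
\|\wedge^j\Pi_m\|\ge e^{m(\min_\cS\Lambda_j-\varepsilon)},\qquad s_{j+1}(\Pi_m)\le e^{m(\max_\cS h_{j+1}+\varepsilon)} .
\]
\end{proposition}

\begin{proof}
Start from $\omega=\alpha(Z^0)$. By (i) the alignment stays at least $1-a$. So (ii) gives $\log\|\wedge^j\Pi_m\|\ge\sum_{l<m}(\Lambda_j(Z^l)-a)$, while (iv) gives $\log\|\wedge^{j+1}\Pi_m\|\le\sum_{l<m}(\Lambda_{j+1}(Z^l)+a)$. Subtract, and take $a$ and $U$ small.
\end{proof}

\section{Stochastic Dynamics: Alignment Under Independent Sampling}\label{sec:align}

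In this section the sampling is independent and (H1) and (H2) hold. We fix an index $0\le j\le C$ such that
\begin{equation}\label{eq:adm}
h_j>h_{j+1}\quad\text{and}\quad h_{j+1}<0\qquad\text{on }\cC,
\end{equation}
and we assume $\rank Z_0\ge j$. For small $\eta$ each step is invertible, so $\rank Z_t=\rank Z_0$.

\subsection{The Extended State Space}

Let $\cX$ be the closure of
\[
\big\{(Z,\ \wedge^jZ/\|\wedge^jZ\|_F):\ Z\in\cB,\ \rank Z\ge j\big\}.
\]
This compact space remembers the leading $j$ directions of $Z$ even when some singular values are extremely small. For $x=(Z,\omega)$ and invertible $g$, put
\[
x\cdot g=\big(Zg,\ \omega(\wedge^jg)/\|\omega(\wedge^jg)\|_F\big).
\]
The SGD states $x_m=(Z^m,\omega_m)$ lie in $\cX$ and satisfy $x_{m+1}=x_m\cdot G_m$. By continuity, $x\mapsto x\cdot g_u(Z)$ maps $\cX$ into itself for every control $u$. Write $\varphi(x)=x\cdot\bar g(Z)$.

For a small neighborhood $U$ of $\cC$ and a small $a>0$, split $\cX$ into
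\[
\cX^+(U,a)=\{Z\in U,\ p\ge1-a\},\qquad \cX^-(U,a)=\{Z\in U,\ p\le a\},
\]
and the remaining \emph{transit set} $\cT(U,a)$, which is open in $\cX$. The fully misaligned equilibria lie in the compact set $\cX_0=\{Z\in\cC,\ p=0\}$.

\begin{lemma}[Transit Is Exponentially Rare]\label{lem:transit}
For each $U$ and $a$ there is $c>0$ such that, for small $\eta$, almost surely $\fr(x_m\in\cT(U,a))\le e^{-c/\eta}$.
\end{lemma}

\begin{proof}
Shrinking $U$ and $a$ enlarges $\cT$, so we may assume that Lemma~\ref{lem:cone} applies with $\cS=\cC$. Take $\delta$ small. By Lemma~\ref{lem:trap}, a $\delta$-chain consists of at most $M$ terms outside $U$ and at most $M+1$ runs inside $U$. By (i), each run has at most $1+1/b$ terms with $a<p<1-a$. So a $\delta$-chain visits $\cT$ a bounded number of times. The irregular windows cut the trajectory into $\delta$-chains, and Lemma~\ref{lem:avg}(b) bounds their frequency.
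\end{proof}

\subsection{Escape From Misalignment}

Let $\Gamma_Z$ be the identity component of the group $\{h:\ hQh^\top=Q,\ Zh=Z\}$. Its elements fix the weights but can move $\omega$. The next two lemmas are proved in Appendix~\ref{app:control}.

\begin{lemma}[Steering]\label{lem:steer}
For each $Z\in\cB$ and $\zeta\in(0,1)$ there are a matrix $g$ and a neighborhood $O$ of $I$ in $\Gamma_Z$ with the following property. For every $h\in O$, some control with $\|u-\one\|_\infty\le\zeta$ has $g_u(Z)=hg$.
\end{lemma}

\begin{lemma}[Spanning]\label{lem:span}
Let $(Z,\omega)\in\cX$ with $Z\in\cC$, and let $w$ be a nonzero row of $\omega$. For every neighborhood $O$ of $I$ in $\Gamma_Z$, the vector $\alpha(Z)$ lies in the span of $\{w(\wedge^jh):h\in O\}$.
\end{lemma}

Fix $a_0<1/4$ with $e^{-2a_0}>\beta$, and $U_0,\delta_0$, for which Lemma~\ref{lem:cone} holds with $\cS=\cC$. Put $\cT_0=\cT(U_0,a_0)$.

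\begin{lemma}[Escape With a Small Control]\label{lem:escape}
For each $x=(Z,\omega)\in\cX_0$ and $\zeta>0$, there are a control with $\|u-\one\|_\infty\le\zeta$ and an integer $l\ge0$ such that $\varphi^l(x\cdot g_u(Z))\in\cT_0$.
\end{lemma}

\begin{proof}
Decrease $\zeta$ so that all such controls satisfy $\|g_u(Z)-\bar g(Z)\|\le\delta_0$. Take $g$ and $O$ from Lemma~\ref{lem:steer}, and suppose that the conclusion fails.

\textbf{1. A common trajectory.} For $h\in O$, consider the chain of states $x,\ x\cdot hg,\ \varphi(x\cdot hg),\dots$. Since $Zh=Z$, its weights $Z^0=Z,\ Z^1=Zg,\ Z^2,\dots$ do not depend on $h$. The chain starts in $\cX^-(U_0,a_0)$. By (iii) it cannot step from there into $\cX^+(U_0,a_0)$, and by assumption it avoids $\cT_0$. So it stays in $\cX^-(U_0,a_0)$.

\textbf{2. Slow growth.} Put $A_m=\wedge^j\big(g\,\bar g(Z^1)\cdots\bar g(Z^{m-1})\big)$ and $E_m=\sum_{l<m}\Lambda_j(Z^l)$. Let $w$ be a nonzero row of $\omega$. By (iii),
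\[
\|w(\wedge^jh)A_m\|\le\beta^{m/2}e^{E_m}\qquad\text{for all }h\in O,\ m\ge1 .
\]
By Lemma~\ref{lem:span}, $\alpha(Z)$ is a finite linear combination of the vectors $w(\wedge^jh)$. Therefore $\|\alpha(Z)A_m\|=O(\beta^{m/2}e^{E_m})$.

\textbf{3. Fast growth.} The vector $\alpha(Z)$ has alignment $1$, and all $Z^m$ lie in $U_0$. So (i) and (ii) give $\|\alpha(Z)A_m\|\ge e^{-a_0m}e^{E_m}$. This contradicts Step 2, because $e^{-2a_0}>\beta$.
\end{proof}

\begin{proposition}[Alignment]\label{prop:align}
For all small $U$ and $a$, and every $\varepsilon>0$, if $\eta$ is small enough then almost surely $\fr(x_m\notin\cX^+(U,a))\le\varepsilon$. The threshold on $\eta$ is uniform over $Z_0\in\cB$ with $\rank Z_0\ge j$.
\end{proposition}

\begin{proof}
Let $c$ be the constant of Lemma~\ref{lem:transit} for $\cT_0$.

\textbf{1. Small controls are likely enough.} Let $\mathcal I$ be the Legendre transform of the log-moment generating function of $\xi_t$. The gradient of that function is a local diffeomorphism at $0$, because the covariance is nonsingular. So $\mathcal I$ is continuous near $\one$, and $\mathcal I(\one)=0$. Choose $\zeta$ such that $\mathcal I(v)\le c/4$ whenever $\|v-\one\|_\infty\le\zeta$.

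Fix $\delta>0$ and a control with $\|u-\one\|_\infty\le\zeta$. Divide $[0,1]$ into intervals of length at most $\delta/(4B)$ on which $u$ is constant. Suppose that on each corresponding block of steps the average of $\xi_t$ is within $\delta/4$ of $u$. Then the window $\delta$-follows $u$, for small $\eta$.

Cram\'er's lower bound \cite[Theorem 2.2.30]{DZ} says that an average of $T$ samples lies in a given neighborhood of $v$ with probability at least $e^{-T(\mathcal I(v)+o(1))}$. The blocks are independent. So a window $\delta$-follows $u$ with probability at least $e^{-(c/4+o(1))/\eta}$.

\textbf{2. Misalignment is exponentially rare.} Fix $x\in\cX_0$, and take $u$ and $l$ from Lemma~\ref{lem:escape}. Let $\mathcal A_m$ be the event that window $m$ $\delta$-follows $u$ and the next $l$ windows $\delta$-follow $\one$. Since $\cT_0$ is open, Lemma~\ref{lem:avg}(a) and continuity give $\delta>0$ and an open neighborhood $\mathcal N_x$ of $x$ such that, for small $\eta$,
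\[
x_m\in\mathcal N_x\ \text{ and }\ \mathcal A_m\quad\Longrightarrow\quad x_{m+l+1}\in\cT_0 .
\]
The event $\mathcal A_m$ is independent of the past, and its probability $\pi$ is at least $e^{-c/(2\eta)}$ for small $\eta$. Along each residue class modulo $l+1$, the variables $1_{\{x_m\in\mathcal N_x\}}(1_{\mathcal A_m}-\pi)$ are bounded martingale differences. Their averages therefore tend to zero almost surely, and
\[
\pi\,\fr(x_m\in\mathcal N_x)\le\fr(x_m\in\cT_0)\le e^{-c/\eta}.
\]
Hence $\fr(x_m\in\mathcal N_x)\le e^{-c/(2\eta)}$.

\textbf{3. Covering.} Finitely many sets $\mathcal N_x$ cover $\cX_0$. By compactness they also cover $\cX^-(U',a')$ for some $U'\subset U$ and $a'\le a$. The complement of $\cX^+(U,a)$ lies in $\cX^-(U',a')\cup\cT(U',a')$. Step 2 and Lemma~\ref{lem:transit} show that its frequency tends to zero with $\eta$.
\end{proof}

\paragraph{Interpretation.} A large fluctuation of the mini-batches can misalign the representation, but only at a fixed exponential cost. Leaving the misaligned configuration has an arbitrarily small exponential cost. This asymmetry is why repeated returns to saddles cannot rebuild the trailing eigenvalues.

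\section{Spectral Analysis and Proofs of the Main Theorems}

\subsection{The Decay Rate at a Spectral Gap}

\begin{proposition}\label{prop:master}
Under the assumptions and quantifiers of Theorem~\ref{thm:main}, every $j\le C$ satisfying \eqref{eq:adm} has
\[
\limsup_{t\to\infty}\frac1{\eta t}\log k_{j+1}(t)\le2\max_\cC h_{j+1}+\varepsilon .
\]
\end{proposition}

\begin{proof}
We have $k_{j+1}(t)\le s_{j+1}(Z_t)^2$, and singular values change by a bounded factor within a window. Moreover $\eta L\le1$ and $\max_\cC h_{j+1}<0$. So it suffices to show that, for each $\varepsilon'>0$ and all small $\eta$,
\begin{equation}\label{eq:windowrate}
\limsup_m\tfrac1m\log s_{j+1}(Z^m)\le\max_\cC h_{j+1}+O(\varepsilon').
\end{equation}

\textbf{1. Shuffled sampling.} Take $U$ and $\delta$ from Proposition~\ref{prop:local}, with $\cS=\cC$ and accuracy $\varepsilon'$. By Lemmas~\ref{lem:avg} and~\ref{lem:trap}, for small $\eta$ the sequence $(Z^m)$ is a $\delta$-chain that stays in $U$ after some $m_0$. Then \eqref{eq:windowrate} follows from
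\[
s_{j+1}(Z^m)\le\|Z^{m_0}\|\,s_{j+1}(G_{m_0}\cdots G_{m-1}).
\]

\textbf{2. Independent sampling.} There is nothing to prove if $\rank Z_0\le j$. Otherwise take $a\le\varepsilon'$, $U$ and $\delta$ as in Lemma~\ref{lem:cone}, with $h_{j+1}\le\max_\cC h_{j+1}+\varepsilon'$ on $U$. Call window $m$ \emph{good} if it is $\delta$-regular and $x_m\in\cX^+(U,a)$. By Lemma~\ref{lem:avg} and Proposition~\ref{prop:align}, the other windows have frequency at most $\varepsilon'$. In a good window, (ii) and (iv) give
\begin{equation}\label{eq:incr}
\log\frac{\|\wedge^jZ^{m+1}\|_F}{\|\wedge^jZ^m\|_F}\ge\Lambda_j(Z^m)-a,\qquad
\log\frac{\|\wedge^{j+1}Z^{m+1}\|_F}{\|\wedge^{j+1}Z^m\|_F}\le\Lambda_{j+1}(Z^m)+a .
\end{equation}
In every window both logarithms are bounded in absolute value by a constant. Finally, $s_{j+1}(Z)$ is within a constant factor of $\|\wedge^{j+1}Z\|_F/\|\wedge^jZ\|_F$. Summing over windows gives \eqref{eq:windowrate}.
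\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By (H1) and Lemma~\ref{lem:spec}, $h_C>-\mu=h_{C+1}$ on $\cC$. Apply Proposition~\ref{prop:master} with $j=C$.
\end{proof}

\subsection{The Squared Loss Case}

We first recall the structure of the critical points \cite{Zhou,LH}. They satisfy $\lambda W^\top=\Phi R$ and $\mu\Phi=W^\top R^\top$. Hence
\[
KRR^\top=\tau K,\qquad Y=(I+K/\lambda)R .
\]
The first identity shows that $K$ and $RR^\top$ commute. The second then gives $YY^\top=(I+K/\lambda)^2RR^\top$. On a common eigenvector, let $k,\varrho,\sigma$ be the eigenvalues of $K$, $RR^\top$ and $YY^\top$. Then
\begin{equation}\label{eq:crit}
k=0,\ \ \varrho=\sigma\qquad\text{or}\qquad\varrho=\tau<\sigma,\ \ k=\lambda\big(\sqrt{\sigma/\tau}-1\big).
\end{equation}
So the spectrum of $RR^\top$ is that of $YY^\top$, with some eigenvalues above $\tau$ lowered to $\tau$. We have $K=K_*$ exactly when all of them are lowered.

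\begin{proof}[Proof of Theorem~\ref{thm:trunc}]
(a) Let $j=\#\{l:\sigma_l>\sigma_i\}$. By \eqref{eq:crit} and Lemma~\ref{lem:spec}, $h_j>h_{j+1}=\psi(\sigma_i)$ on $\cC$. Since $k_i\le k_{j+1}$, Proposition~\ref{prop:master} applies.

For (b) and (c) take $j=r_*$. Then $h_j\ge0>h_{j+1}$ on $\cC$, so \eqref{eq:adm} holds. The function $\Lambda_j$ is nonnegative on $\cC$, takes finitely many values there, and vanishes exactly when $K=K_*$. Thus $\cC$ is a disjoint union of compact sets $\cC_*$ and $\cC_s$, with $K=K_*$ on $\cC_*$ and $\Lambda_j\ge\gamma_0>0$ on $\cC_s$. Take $U=U_*\cup U_s$, where $U_*$ and $U_s$ are small disjoint neighborhoods of these sets. All iterates in a $\delta$-regular window that starts in $U_*$ have $K_t$ as close to $K_*$ as we wish, if $U_*$ and $\delta$ are small.

(b) Arrange that $\Lambda_j\ge-\varepsilon'$ on $U_*$ and $\Lambda_j\ge\gamma_0/2$ on $U_s$. Sum the first inequality in \eqref{eq:incr}, which only requires $\rank Z_0\ge j$. Since $\|\wedge^jZ^m\|_F$ is bounded above, we obtain
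\[
0\ge\tfrac12\gamma_0\,\fr(Z^m\in U_s)-O(\varepsilon').
\]
So all but an $O(\varepsilon')$ fraction of the windows are regular and start in $U_*$. As $K_t$ is bounded, (b) follows.

(c) The chain stays in $U$ after some $m_0$. Its steps in $U$ are short when $U$ and $\delta$ are small, so it stays in $U_*$ or in $U_s$. In the second case, Proposition~\ref{prop:local} with $\cS=\cC_s$ makes $G_{m_0}\cdots G_{m-1}$ unbounded. This is impossible, since the norm of that product is at most $\|Z^m\|/s_n(Z^{m_0})$. So the chain stays in $U_*$.
\end{proof}

\section{Other Losses and Trainable Backbones}

For shuffled sampling, the results of Section~\ref{sec:conv} need a spectral gap only on the part of the critical set that SGD eventually visits. This gives two extensions.

\begin{theorem}[Extensions for Shuffled Mini-Batches]\label{thm:ext}
In each of the following settings, for every $\varepsilon>0$, the bound \eqref{eq:main} holds for all sufficiently small $\eta$ and every ordering.
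\begin{enumerate}[label=(\alph*)]
\item The losses are arbitrary nonnegative convex analytic functions, and $\rank Z_0=n$. Neither (H1) nor (H2) is assumed. The threshold on $\eta$ may depend on $Z_0$.
\item The loss is squared loss with $\rank Y=C$, and $\Phi=W_1F_\theta$. Here $F_\theta\in\R^{N'\times N}$, with $N'>C$, is any $C^\infty$ function of a finite-dimensional parameter $\theta$. The penalty $\frac\mu2\|\Phi\|_F^2$ is replaced by $\frac\mu2(\|W_1\|_F^2+\|\theta\|^2)$, and $(W_1,\theta)$ is trained with step $\eta$. The initial objective is at most a fixed number $v<\sigma_C/2$. The threshold on $\eta$ may depend on $v$ and the architecture.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We use two standard consequences of the \L ojasiewicz inequality \cite{AMA}. A bounded trajectory of an analytic gradient flow converges, and an analytic function has finitely many critical values on a compact set. The use of full rank below is a finite-dimensional form of an idea of Chizat and Bach \cite{CB}.

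Let $Z_\infty$ be the limit of gradient flow from $Z_0$. Suppose that $H(Z_\infty)$ has $j\ge1$ positive eigenvalues. Proposition~\ref{prop:local} with $\cS=\{Z_\infty\}$ makes the products along the flow unbounded. As in Theorem~\ref{thm:trunc}(c), this contradicts $\rank Z_0=n$. So $H(Z_\infty)\preceq0$.

The objective is a convex differentiable function of $X=Z^\top Z$, with gradient $-H/2$. At $X_\infty=Z_\infty^\top Z_\infty$ we have $\langle H,X_\infty\rangle=0$ and $\langle H,X\rangle\le0$ for all $X\succeq0$. Hence $Z_\infty$ is a global minimizer. The tangent plane at $X_\infty$ touches the graph at every other minimizer, so $H$ is constant on the set $\cS$ of minimizers. Let $j\le C$ be the number of its eigenvalues above $-\mu$. Then $h_j>h_{j+1}=-\mu$ on $\cS$.

Choose a regular value $v>\min J$ with $\cC\cap\{J\le v\}=\cS$. The flow enters $\{J<v\}$ in finite time, and so does SGD for small $\eta$, by Lemma~\ref{lem:avg}. By Lemma~\ref{lem:trap}, for small $\eta$ the chain $(Z^m)$ eventually stays in any prescribed neighborhood of $\cS$. Proposition~\ref{prop:local} gives \eqref{eq:main}, as in Step 1 of Proposition~\ref{prop:master}.

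(b) Put $Z=[W_1,\ \kappa^{-1/2}W^\top]$. Then \eqref{eq:sgd} holds with $I_{N'}$ in place of $I_N$ and $F_\theta\diag(u)R$ in place of $\diag(u)R$. In particular $h_{C+1}=-\mu$. Increase $v$ slightly so that it is a regular value, and replace $\cB$ by the compact set $\{(Z,\theta):J\le v\}$.

The results of Section~\ref{sec:conv} hold for the state $(Z,\theta)$, with two changes. First, a $\delta$-chain must also have $\theta^{m+1}$ within $\delta$ of its image under the flow. Second, the Gronwall estimate of Lemma~\ref{lem:avg}, with $u=\one$, is applied to the pair $(g,\theta)$. Its update is still smooth and affine in $\xi_t$. We apply the estimate until the iterates leave the unit neighborhood of $\cB$, and it shows that they do not leave during a window. Lemma~\ref{lem:trap}(a) keeps the window endpoints in $\cB$. At a critical point $\theta$ is fixed by the flow, so $\bar g=e^H$ and the proof of Lemma~\ref{lem:cone} is unchanged.

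On $\cB$ we have $\|Y-\hat Y\|_F<s_C(Y)$, so $\rank W=C$. At a critical point $ZH=0$, so $H$ has at least $C$ zero eigenvalues. As $h_{C+1}=-\mu$, this forces $h_C=0$. Step 1 of Proposition~\ref{prop:master} now applies with $j=C$. Finally, $k_{C+1}(t)\le\|F_{\theta_t}\|^2s_{C+1}(Z_t)^2$, and $F_{\theta_t}$ is bounded.
\end{proof}

\section{Conclusion}

\textbf{1. Compression does not need equilibrium.} Mini-batch noise keeps the leading part of the representation moving, while the kernel eigenvalues beyond the $C$-th tend to zero exponentially.

\textbf{2. The threshold survives noise.} For squared loss, every mode below the water-filling threshold is removed at an explicit rate.

\textbf{Outlook.} Three questions remain open here: an explicit step-size threshold, independent batches of fixed size, and independent sampling without (H2). In our proof the last two restrictions enter through the steering lemma and the probability of following its controls.

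\appendix

\section{Verification of the Conditions on the Task}\label{app:losses}

For squared loss $R^\circ=Y$, and \eqref{eq:crit} gives $\rank R=\rank Y$ at every critical point.

For cross-entropy with $C+1$ classes, let $T:\R^C\to\R^{C+1}$ be an isometry onto the vectors with zero sum. The loss does not depend on the component of the readout along the all-ones vector. The residuals have zero sum. So $(\Phi,T^\top W)$ follows our recursion for the losses $\ell_i\circ T$.

At any point, choose one sample from each class. Their residuals form a matrix $I-S$, where $S$ is stochastic with positive entries. By the Perron--Frobenius theorem this matrix has rank $C$, which gives (H1). At the origin, $\langle r_i,r_l\rangle=1_{\{y_i=y_l\}}-\frac1{C+1}\ne0$, which gives (H2).

\section{Proofs of the Steering and Spanning Lemmas}\label{app:control}

\subsection{Proof of Lemma~\ref{lem:steer}}

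We use two theorems on families of analytic vector fields on a manifold \cite[Chapters 5 and 8]{AS}.
\begin{description}
\item[Nagano.] The dimension of the space spanned at a point by the fields and their iterated brackets is constant along the integral curves of the fields.
\item[Krener.] Suppose this space is the whole tangent space at every point. Then the set reachable from any point, by following members of the family forward for total time less than $1$, has nonempty interior.
\end{description}
Write $H(Z,u)=H_0+\sum_iu_iS_i(Z)$, where $H_0=-\diag(\mu I_N,\kappa\lambda I_C)$. Let $\mathfrak{so}(N,C)$ be the Lie algebra of the form $\diag(I_N,-I_C)$. Define
\[
\mathfrak g=\R I\oplus\mathfrak{so}(N,C)\ \text{ if }\mu=\kappa\lambda,\qquad\mathfrak g=\mathfrak{gl}_n\ \text{ otherwise},
\]
and let $\Gamma$ be the corresponding connected matrix group. In both cases $H(Z,u)\in\mathfrak g$ and $\Gamma_Z\subset\Gamma$.

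\textbf{1. Generation at the origin.} We claim that $H_0,S_1(0),\dots,S_N(0)$ generate $\mathfrak g$. Let $e_i$ be the $i$-th coordinate vector and $f_i=\sqrt\kappa\,(0,r_i^\circ)$, both in $\R^n$. Then $S_i(0)=e_i^\top f_i+f_i^\top e_i$. For $i\ne l$,
\[
[S_i(0),S_l(0)]=\langle f_i,f_l\rangle\,(e_i^\top e_l-e_l^\top e_i).
\]
By (H2), these matrices generate $\mathfrak{so}(N)$. Bracketing $S_i(0)$ with $\mathfrak{so}(N)$ gives $e_l^\top f_i+f_i^\top e_l$ for every $l\le N$. The $f_i$ span $0\times\R^C$, by (H1) at the origin. So we obtain all symmetric matrices with zero diagonal blocks, and their brackets give $\mathfrak{so}(C)$. This yields $\mathfrak{so}(N,C)$, and proves the claim when $\mu=\kappa\lambda$.

If $\mu\ne\kappa\lambda$, brackets with $H_0$ also give the antisymmetric matrices with zero diagonal blocks. We then have each off-diagonal block separately, and these blocks generate $\mathfrak{sl}_n$. Since $\Tr H_0\ne0$, the claim follows.

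\textbf{2. Generation everywhere.} Fix $Z$. For an analytic map $A:\R^{n\times n}\to\mathfrak g$, define the field $X_A(g)=gA(Zg)$ on $\Gamma$. Then $[X_A,X_{A'}]=X_{A''}$, where
\[
A''(Z')=[A(Z'),A'(Z')]+DA'(Z')[Z'A(Z')]-DA(Z')[Z'A'(Z')].
\]
The last two terms vanish at $Z'=0$. The fields $X_{H(\cdot,u)}$ with $\|u-\one\|_\infty\le\zeta$ have the same linear span as $X_{H_0},X_{S_1},\dots,X_{S_N}$. By Step 1 and continuity, finitely many of their brackets span the tangent space at every $g$ for which $Zg$ is small. The integral curve of $X_{H_0}$ through any $g$ is $ge^{sH_0}$, and $Zge^{sH_0}\to0$ as $s\to\infty$. By Nagano's theorem, the brackets span at every point of $\Gamma$.

\textbf{3. Reachability.} By Krener's theorem, every matrix in some nonempty open set $O'\subset\Gamma$ is reached from $I$ in time less than $1$, using controls within $\zeta$ of $\one$. Pick $g'\in O'$ and put $O=\{h\in\Gamma_Z:hg'\in O'\}$.

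Along \eqref{eq:control} we have $\det g(s)=e^{s\Tr H_0}$. Since $\det h=1$, all the matrices $hg'$ are reached at the same time. From that time until time $1$, use the control $\one$. This multiplies $hg'$ on the right by a matrix $g''$ that depends only on $Zhg'=Zg'$. The lemma holds with $g=g'g''$. \qed

\subsection{Proof of Lemma~\ref{lem:span}}

Let $V$ be the row space of $Z$ and $r=\dim V$. Let $v$ be the wedge of a basis of $V$, with $v=1$ if $r=0$. By Lemma~\ref{lem:spec}, $V\subset V^\perp$ and $m:=j-r\ge0$, and
\begin{equation}\label{eq:alpha}
\alpha(Z)\in v\wedge\textstyle\bigwedge^mV^\perp .
\end{equation}

\textbf{1. The rows of $\omega$ contain the active directions.} We claim that $w\in v\wedge\bigwedge^m\R^n$. This is clear if $r=0$. Otherwise, write $(Z,\omega)$ as a limit of points $(Z',\wedge^jZ'/\|\wedge^jZ'\|_F)$. The singular value decomposition of $\wedge^jZ'$ has one term for each $j$-subset of the singular vectors of $Z'$. A term that omits one of the first $r$ indices has relative size at most $s_{j+1}(Z')/s_r(Z')$, which tends to zero. The span of the first $r$ right singular vectors tends to $V$. The claim follows.

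\textbf{2. An invariant subspace.} Let $\mathcal W$ be the span in the statement. A linear functional that vanishes on $w(\wedge^jh)$ for $h\in O$ vanishes for all $h\in\Gamma_Z$, by analyticity. So $\mathcal W$ is invariant under $\Gamma_Z$ and its Lie algebra.

Choose $M$ with $V^\perp=V\oplus M$. The form $Q$ is nondegenerate on $M$, and $\dim M=n-2r>2m$, because $j\le C<N$. Choose $V'$ with $M^\perp=V\oplus V'$. Since $\Gamma_Z$ fixes $v$, we may identify
\[
v\wedge\textstyle\bigwedge^m\R^n\ \cong\ \bigwedge^m(\R^n/V)\ \cong\ \bigwedge^m(M\oplus V').
\]
By \eqref{eq:alpha}, it suffices to show that $\mathcal W$ contains $\bigwedge^mM$. This is immediate if $m=0$, so assume $m\ge1$.

\textbf{3. Irreducibility.} For $z\in V$ and $e\in M$, the map $x\mapsto Q(x,z)e-Q(x,e)z$ is $Q$-skew and vanishes on $V$. It therefore lies in the Lie algebra of $\Gamma_Z$. It acts on $\bigwedge^m(M\oplus V')$ by $y\mapsto e\wedge\iota_zy$, where $\iota_z$ is contraction with $Q(\cdot,z)$. These operators lower the degree in $V'$. So some nonzero $y\in\mathcal W$ is annihilated by all of them.

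The element $\iota_zy$ has degree $m-1<\dim M$, and its wedge with every $e\in M$ is zero. Hence $\iota_zy=0$. The functionals $Q(\cdot,z)$, for $z\in V$, span the dual of $V'$ and vanish on $M$. Therefore $y\in\bigwedge^mM$.

The Lie algebra of $\Gamma_Z$ also contains $\mathfrak{so}(M)$, extended by zero on $V\oplus V'$. When $2m<\dim M$, the representation $\bigwedge^mM$ of $\mathfrak{so}(M)$ is irreducible, even after complexification \cite[Theorems 19.2 and 19.14]{FH}. Thus $\bigwedge^mM\subset\mathcal W$. \qed

\end{document}
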